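# Strategizing against Randomly Initialized Q-learners: Markov Equilibria Can Fail to Exist

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strategic agents who repeatedly play a normal-form game with softmax Q-learners face a stochastic game whose state is the learners' estimates. Arslantas, Yuceel and Sayin showed that it has a Markov stationary equilibrium if there is one strategic agent, or two with opposite payoffs. We show that this restriction cannot be dropped once the initial estimate is allowed to vary. For every step size, temperature and discount factor, we construct a finite general-sum game with two strategic agents and one ten-action Q-learner. In this game, every Borel Markov profile, stationary or not, fails to be an equilibrium from almost every initial estimate in a cube around zero, although each single initial estimate admits an equilibrium. We also prove a complementary positive result. For every finite game, initial distribution and $\varepsilon>0$, a multi-scale quantizer yields a stationary profile that is an $\varepsilon$-equilibrium with probability at least $1-\varepsilon$ over the initial estimate.

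## I. INTRODUCTION

An agent who knows an opponent's learning rule can treat that opponent as a system to be controlled. Arslantas, Yuceel and Sayin [1] develop this view for independent Q-learning (IQL). Naive agents (N-types) run IQL, while advanced agents (A-types) track their estimates and play a stochastic game (SG) on them. For one A-type, or two with opposite payoffs, [1] establishes a Markov stationary solution, proves that the value function is Lipschitz, and bounds the error of quantization. The solution is a feedback law, and the same law serves every initial estimate.

We ask whether such a law exists when the A-types' payoffs are arbitrary. There are reasons to expect so. The SG is specified by finitely many numbers, its rewards are real-analytic, and each update contracts the entry that it changes.

Nevertheless, the answer is negative. In our example, equilibrium forces the A-types to use the learner's estimates as the memory of a computer. The computation reads ever finer digits of the initial estimate and then erases them. Equilibrium behavior must depend on the erased digits in a way that no measurable feedback law can.

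**Related Works.** Work on strategizing against learners, e.g., [2], [3], mostly concerns a single strategic agent. For several agents, stationary equilibria of discounted SGs exist on finite [4] and countable [5] state spaces. On general state spaces, they exist under structural conditions on the transitions [6], [7].

The closest negative results are Levy's example with deterministic transitions [8], which also excludes Markov and approximate stationary equilibria, and the example of Levy and McLennan with absolutely continuous transitions [9]. We borrow from [8] and from Simon [10] the idea of obstructing measurable play with a non-invertible map. Those constructions are free to design the state space, the transitions, and the dependence of payoffs on the state. Here, IQL dictates the form of all three, and only a finite payoff table can be chosen.

Approximate equilibria of general-sum SGs have been obtained under total-variation conditions [11], density assumptions [12] and, most recently, setwise continuity [13]. These results do not cover IQL, whose transition kernel consists of finitely many atoms that move with the state.

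**Motivating Example.** Suppose that a firm runs IQL from small random estimates, and that two sophisticated rivals know the realized estimates. Each rival wants a rule mapping the current estimates to an action. If their payoffs are opposite, the method of [1] supplies rules that are mutual best responses. Our example is engineered rather than drawn from a market, but it shows that no such guarantee holds for general payoffs, however small the initial noise.

**Contributions.**

- For all parameters of IQL and every discount factor, we give a game in which each Borel Markov profile is an equilibrium from only a null set of initial estimates near zero (Proposition 1). It has two A-types and one N-type, which are the smallest possible numbers. Its payoffs are rational whenever the step size is rational and below $1/2$.
- For arbitrary payoffs and numbers of agents, we construct stationary $\varepsilon$-equilibria by quantization, outside a set of initial estimates of probability at most $\varepsilon$ (Proposition 2). Thus the almost-everywhere failure in Proposition 1 cannot be extended to any fixed $\varepsilon>0$.

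**Organization.** Section II describes the model. Sections III and IV prove the negative and the positive result. Section V gives examples and Section VI concludes. The proofs of three lemmas are in the appendices.

## II. GENERAL-SUM PLAY AGAINST Q-LEARNERS

We use the model of [1]. A-type $j\in I^A$ has a finite action set $A^j$ and payoff $u^j(a,b)$. N-type $i\in I^N$ has a finite action set $B^i$ and payoff $\overline u^i(a,b)$. Here $a\in A=\prod_jA^j$ and $b\in B=\prod_iB^i$. Fix $\alpha,\gamma\in(0,1)$ and $\tau>0$, and write $\lambda:=1-\alpha$.

**N-type:** Agent $i$ keeps an estimate $q^i\in\mathbb R^{B^i}$ and plays $b^i$ with probability $\sigma(q^i)(b^i)\propto\exp(q^i(b^i)/\tau)$. It then updates only the entry that it played:
$$q^i(b^i)\leftarrow\lambda\, q^i(b^i)+\alpha\,\overline u^i(a,b).\tag{1}$$
The state $z=(q^i)_i$ lies in $Z=[-H,H]^m$, where $m=\sum_i|B^i|$ and $H$ bounds the N-types' payoffs in absolute value. We write $\overline\pi(z)$ for the product of the softmax distributions and $T_{ab}z$ for the next state.

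**A-type:** These agents know the game and the initial state, and observe all actions. Under a profile $\pi$, agent $j$ receives
$$U^j(\pi;z)=\mathrm E\Big[\sum_{k\ge0}\gamma^ku^j(a_k,b_k)\,\Big|\,z_0=z\Big].$$
A *Markov* strategy is a sequence of Borel maps $\pi^j_k:Z\to\Delta(A^j)$. It is *stationary* if the maps do not depend on $k$.

**Definition 1 (Equilibrium from a State).** *A profile $\pi$ is an $\varepsilon$-equilibrium from $z$ if $U^j(\pi;z)\ge U^j(\tilde\pi^j,\pi^{-j};z)-\varepsilon$ for every $j$ and every history-dependent strategy $\tilde\pi^j$. For $\varepsilon=0$, it is an equilibrium from $z$.*

The definition does not require optimal behavior off the path of play. Given a Markov profile $\pi$, agent $j$'s best-response values are the unique bounded solution of
$$v^j_k(z)=\max_{a^j}Q^j_k(z,a^j),\qquad Q^j_k(z,a^j)=\mathrm E\big[u^j(a,b)+\gamma v^j_{k+1}(T_{ab}z)\big],$$
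where $a^{-j}\sim\pi_k^{-j}(z)$ and $b\sim\overline\pi(z)$. Value iteration shows that these functions are Borel. Hence the set of states from which $\pi$ is an equilibrium is Borel. Moreover, one Markov best response is optimal from all initial states. So, if $z_0\sim\mu$, then $\pi$ is an ex ante equilibrium exactly when it is an equilibrium from $\mu$-almost every state.

Call $(k,z')$ *on path* if $z_k=z'$ has positive probability under $\pi$ from $z$. Telescoping gives
$$v^j_0(z)-U^j(\pi;z)=\mathrm E\sum_{k\ge0}\gamma^k\big[v^j_k(z_k)-Q^j_k(z_k,a^j_k)\big].\tag{2}$$
Therefore, in an equilibrium from $z$, every action used at an on-path pair maximizes $Q^j_k$ there.

*Remark 1.* Only countably many states are reachable from a fixed $z$. Discounted SGs with countably many states, finite action sets and bounded rewards have stationary equilibria [5]. Thus every $z$, including the initialization $z=0$ of [1], admits a stationary equilibrium of its own. With one A-type, or two with opposite payoffs, the dynamic programming argument behind [1, Proposition 1 and Remark 1] gives one profile that works from every $z$. It is this stronger property that fails below.

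## III. A GAME WITHOUT MARKOV EQUILIBRIUM

**Proposition 1.** *For every $\alpha,\gamma\in(0,1)$ and $\tau>0$, there are a number $h>0$ and a finite game with two A-types and one N-type with ten actions such that, for every Markov profile $\pi$, the set*
$$\{z\in[-h,h]^{10}:\ \pi\text{ is an equilibrium from }z\}$$
*has Lebesgue measure zero. The N-type's payoff does not depend on the second A-type's action. If $\alpha$ is rational and $\alpha<1/2$, all payoffs can be taken rational.*

In particular, there is no ex ante Markov equilibrium if the initial estimate is uniform on $[-h',h']^{10}$ for any $0<h'\le h$.

*Proof.* We first describe a computation that merges nearby inputs. We then embed it in the learner's estimates and design payoffs that enforce it.

**The computation.** Let $\rho:=\lambda^2$. A *comparison program* has eight registers $\xi_1,\dots,\xi_8\in[-1,1]$ and a finite set $S$ of lines, with initial line $s_0$. Line $s$ specifies a register $i(s)$ and a *digit* $d(s)$ with $|d(s)|\le1-\rho$, and performs
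$$\xi_{i(s)}\leftarrow\rho\,\xi_{i(s)}+d(s).\tag{3}$$
It then passes either to a fixed successor, or to one of two successors according to which of two specified registers is larger. Some lines are *marked*. An input in $[-1,1]^8$ is *regular* if no comparison in its run is tied.

Number the steps of a run from zero. Two regular inputs are *twins at step $t$* if

1. at each step before $t$, their lines are both marked or both unmarked;
2. at step $t$, exactly one of their lines is marked;
3. after step $t$, they have the same register contents and the same next line.

**Lemma 1.** *For every $\rho\in(0,1)$, there is a comparison program for which almost every input is regular, and every Borel set of regular inputs with positive measure contains twins at arbitrarily large steps. If $1/\rho$ is rational and not an integer, the digits can be taken rational.*

Fix such a program. If $\alpha<1/2$ is rational, then $1/\lambda\in(1,2)$ is rational, so its square is not an integer and the last clause applies.

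**The encoding.** Let $B=\{0,\dots,9\}$. Entry $0$ is a reference, entries $1,\dots,8$ hold the registers, and entry $9$ holds the line. Identify $S\times\{0,1\}$ with $\{0,\dots,L\}$ so that $(s_0,0)$ is $0$. Choose a rational $h>0$ with $h(5L+2)\le\tau\ln2$, and put $H:=h(5L+5)/\alpha$. We use states of the form
$$q(b)=h(5\ell_b+\xi_b),\qquad\ell_b\in\{0,\dots,L\},\quad\ell_0=0,\quad|\xi_b|\le1.\tag{4}$$
At such states, any two softmax probabilities differ by a factor of at most two, so all of them lie in $[1/20,1/5]$.

The *labels* $\ell_b$ are *valid* if $\ell_9=(s,\phi)$ for some line $s$ and $\phi\in\{0,1\}$, the label $\psi:=\ell_{i(s)}$ is $0$ or $1$, and all other labels vanish. If the N-type plays $b$ and is paid
$$y=h(5\ell'-5\lambda\ell_b+d)/\alpha,\tag{5}$$
then (1) replaces $(\ell_b,\xi_b)$ by $(\ell',\lambda\xi_b+d)$. For valid labels, the following table and (5) define a *prescribed move* $(b,y)$. Here $s'$ is the successor of $s$ given the current $\xi$.

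| $(\phi,\psi)$ | Entry $b$ | New label $\ell'$ | $d$ |
|---|---|---|---|
| $(0,0)$ | $i(s)$ | $1$ | $0$ |
| $(0,1)$ | $9$ | $(s,1)$ | $0$ |
| $(1,1)$ | $i(s)$ | $0$ | $d(s)$ |
| $(1,0)$ | $9$ | $(s',0)$ | $0$ |

Performed in order, these four moves execute line $s$.

Every $x_0\in[-h,h]^{10}$ has the form (4) with all labels zero. Call it regular if $(\xi_1,\dots,\xi_8)$ is regular. The prescribed moves then generate its *orbit* $x_0,x_1,\dots$, and all these states have the form (4) with valid labels. An orbit state is *marked* if its line is marked and $(\phi,\psi)=(1,0)$.

**The N-type's payoff.** Let $Y\subset[-H,H]$ be a finite set containing all payments (5) that arise from the table. Agent 1's action set is $A^1=\{\mathsf{quit}\}\cup(B\times Y)$. Put $\overline u(a,b)=y$ if $a^1=(b,y)$. In all other cases, the N-type receives the *default* payoff, which is $-H$ for $b=0$ and $H$ for $b\ne0$.

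Call $q$ *dead* if $q(b)-q(0)\ge h(5L+3)$ for some $b$. Since $\alpha H-2h=h(5L+3)$, a default update takes every state (4) to a dead state. Default updates also keep dead states dead, because they cannot raise $q(0)$ or lower any other entry.

**Reports.** Choose rationals $\kappa_0,\dots,\kappa_L>0$ with $h(5\ell+2)<\tau\ln\kappa_\ell<h(5\ell+3)$. Let $\mathcal T$ consist of the *tests* $(b,0,\kappa_\ell)$ for $b\neq0$ and $0\le\ell\le L$, and $(b,b',1)$ for $1\le b<b'\le8$. A *report* is a map $R:\mathcal T\to\{\pm1\}$. It is *truthful* at $q$ if
$$R(b,b',\kappa)=\operatorname{sign}\big(q(b)-q(b')-\tau\ln\kappa\big)$$
whenever the right side is nonzero.

The reported label of $b\ne0$ is the number of indices $\ell$ with $R(b,0,\kappa_\ell)=1$. If the reported labels are not valid, $R$ is *void*. Otherwise, the reported labels and comparisons determine a prescribed move $\mathrm{mv}(R)$ and whether the state is marked.

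At an orbit state, every truthful report gives the correct move and mark. Indeed, $q(b)-q(0)$ is within $2h$ of $5h\ell_b$, so the labels are reported correctly. A comparison is needed only in the last row of the table, where all register labels vanish and regularity excludes a tie. At a dead state, every truthful report has a label $L+1$ and is void.

**The A-types' payoffs.** Agent 2 chooses $a^2=(R,g,f,f')$, where $R$ is a report, $g\in\{\pm1\}$ and $f,f'\in\{0,1\}$. With $\chi:=\mathbf 1\{a^1\ne\mathsf{quit}\}$, set
$$u^2(a,b)=\sum_{(b_1,b_2,\kappa)\in\mathcal T}R(b_1,b_2,\kappa)\big(\mathbf 1\{b=b_1\}-\kappa\mathbf 1\{b=b_2\}\big)+g\big(\chi-\tfrac12\big)+f\big(\tfrac13-\chi\big)+f'\big(\chi-\tfrac23\big).\tag{6}$$

Choose a rational $\theta_*\in(0,\gamma/40)$ and integers $C>2+\frac1{1-\gamma}$ and $P>\frac{C+3}{1-\gamma}$. For a non-void report, let $(c,\theta)=(-1,\theta_*)$ if it indicates a marked state, and $(c,\theta)=(1,0)$ otherwise. Set
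$$u^1(a,b)=\begin{cases}cg+Cf&\text{if }R\text{ is non-void and }a^1=\mathrm{mv}(R),\\ cg+\theta+Cf'&\text{if }R\text{ is non-void and }a^1=\mathsf{quit},\\ 0&\text{if }R\text{ is void and }a^1=\mathsf{quit},\\ -P&\text{otherwise.}\end{cases}\tag{7}$$
All payoffs are rational if $\alpha$ and the digits are. The bonuses $f,f'$ will make agent 1 mix between moving and quitting, and $g$ will reveal which of the two is better without a bonus.

**Equilibrium along an orbit.** Fix a Markov profile $\pi$. For a regular $x_0$, let $(c_k,\theta_k)$ correspond to the mark of $x_k$. Let $p_k\in[1/20,1/5]$ be the probability that the N-type plays the entry prescribed at $x_k$. Define
$$W_k:=v_k^1(x_k),\qquad w_k:=\gamma p_kW_{k+1},\qquad e_k:=\operatorname{sign}(w_k-\theta_k)\in\{-1,0,1\}.$$
These are Borel functions of $x_0$.

**Lemma 2.** *If $\pi$ is an equilibrium from a regular $x_0$, then, for every $k\ge0$,*
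$$e_{k+1}\ne0\quad\Longrightarrow\quad e_k=c_{k+1}e_{k+1}.$$

Suppose that $\pi$ is an equilibrium from a set of positive measure in $[-h,h]^{10}$, and discard its non-regular points. By Lemma 2, each remaining point has either $e_k\ne0$ for all $k$, or $e_k=0$ for all large $k$. The set is therefore covered by its Borel subsets
$$E_\pm=\{e_0=\pm1,\ e_k\ne0\ \forall k\},\qquad E_N=\{e_k=0\ \forall k\ge N\},\quad N\ge0.$$
One of them, say $E$, has positive measure.

By Fubini's theorem, we can fix entries $0$ and $9$ so that the corresponding section of $E$ has positive measure. Lemma 1 gives $x_0,x_0'$ in this section whose inputs are twins at a step $t$, which can be taken arbitrarily large. Put $K=4t+3$. The two orbits have the same marks before stage $K$ and different marks at stage $K$. They coincide from stage $K+1$ on, since entry $0$ is never updated and $\xi_9$ has been multiplied by $\rho^{t+1}$ in both. In particular, they share $W_{K+1}$, $c_{K+1}$ and $e_{K+1}$.

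If $E=E_\pm$, Lemma 2 gives $e_0=c_1\cdots c_{K+1}e_{K+1}$ on both orbits. The two products differ only in the factor $c_K$. Hence $e_0'=-e_0$, a contradiction.

If $E=E_N$, take $K\ge N$. Then
$$\gamma p_KW_{K+1}=\theta_K,\qquad\gamma p'_KW_{K+1}=\theta'_K.$$
Exactly one of the right sides is zero, which is again a contradiction. $\blacksquare$

*Remark 2.* The conclusion does not depend on using an artificially large state space. Add to $Y$ a finite grid containing $\pm H$, fine enough that the intervals $\lambda[-H,H]+\alpha y$ cover $[-H,H]$. The proof is unchanged, and the estimates reachable from zero are now dense in $Z$.

## IV. APPROXIMATE EQUILIBRIA BY QUANTIZATION

The quantization bound in [1] rests on the continuity of the minimax value, which general-sum equilibrium values need not share. We use instead a quantizer for which the current cell and the actions almost always determine the next cell. The construction combines random dithering with an almost invariant partition, in the spirit of the Rokhlin lemma [14].

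**Proposition 2.** *Consider any finite game with any numbers of A-types and N-types, and any $\alpha,\gamma\in(0,1)$ and $\tau>0$. For every Borel probability measure $\mu$ on $Z$ and every $\varepsilon>0$, there are a quantizer $\Phi:Z\to D$ with finitely many cells, each a box, and a finite SG on $D$ with the following property. If a stationary profile $\widehat\pi$ is an equilibrium of the finite SG from every state, then $\widehat\pi\circ\Phi$ is an $\varepsilon$-equilibrium from every $z$ outside a set of $\mu$-measure at most $\varepsilon$.*

Such a $\widehat\pi$ exists in every discounted SG with finitely many states and actions [4].

*Proof.* Let $Y$ now denote the finite set of the N-types' payoff values. For positive integers $K,M$ and $\zeta\in[0,1)$, encode a scalar $x$ by
$$\varphi_\zeta(x):=\big(\lfloor M\lambda^kx+\zeta\rfloor\big)_{k=0}^K.$$

**Lemma 3.** *For every $K$, there are arbitrarily large $M$ for which the following holds. There are maps $G_{\zeta,y}:\mathbb Z^{K+1}\to\mathbb Z^{K+1}$, Borel in $\zeta$, such that for all $x\in\mathbb R$ and $y\in Y$, with $\zeta$ uniform on $[0,1)$,*
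$$\Pr\big[\varphi_\zeta(\lambda x+\alpha y)\ne G_{\zeta,y}(\varphi_\zeta(x))\big]\le2(K+1)\lambda^{K+1}.$$

Let $\Phi$ apply $\varphi_\zeta$ to every entry, and let $D=\Phi(Z)$. There are finitely many cells, and they are boxes with sides of length at most $1/M$. Choose a point $z_d$ in each cell $d$.

The finite SG has the original actions, payoffs and discount factor. At state $d$, the N-types play $\overline\pi(z_d)$. The next state $\Psi_{ab}(d)$ is obtained by applying $G_{\zeta,\overline u^i(a,b)}$ to the code of entry $(i,b^i)$, for each $i$. If the result is not in $D$, put $\Psi_{ab}(d)=d$.

Let $u_{\max}:=\max_{j,a,b}|u^j(a,b)|$. Choose first $N$, then $K$, and then $M$ as in Lemma 3, so that
$$2(K+1)\lambda^{K+1}\,|I^N|\,N(|A||B|)^N\le\varepsilon,\qquad\frac{2u_{\max}}{1-\gamma}\Big(\gamma^N+\frac{Nm\sqrt{|B|}}{\tau M}\Big)\le\frac\varepsilon2.\tag{8}$$
Call $z$ *good* if $\Phi(T_{ab}z')=\Psi_{ab}(\Phi(z'))$ for every $(a,b)$ and every $z'$ reachable from $z$ in fewer than $N$ stages. By Lemma 3, a union bound and (8), each fixed $z$ is good with probability at least $1-\varepsilon$ over $\zeta$. By Fubini's theorem, we can fix $\zeta$ so that the good states have $\mu$-measure at least $1-\varepsilon$.

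Start the original SG at a good $z$ and the finite SG at $\Phi(z)$. In both, strategies can be viewed as functions of the action history. Along every history of length $k<N$, the finite state is $\Phi(z_k)$. Thus $\widehat\pi$ and $\widehat\pi\circ\Phi$ prescribe the same mixed actions, including after deviations.

By [1, Lemma 1], $\|\overline\pi(z')-\overline\pi(z'')\|_1\le\sqrt{|B|}\,\|z'-z''\|_1/\tau$. So along these histories, the N-types' distributions in the two games differ by at most $m\sqrt{|B|}/(\tau M)$. We can therefore couple the plays so that their first $N$ action profiles agree, except with probability at most $Nm\sqrt{|B|}/(\tau M)$.

By (8), the utilities in the two games differ by at most $\varepsilon/2$, both under the prescribed profile and under any unilateral deviation. No deviation is profitable in the finite SG, so none gains more than $\varepsilon$ in the original one. $\blacksquare$

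## V. ILLUSTRATIVE EXAMPLES

**Merging Nearby Estimates.** Let $\alpha=1/3$. An entry starting at $0$ and paid $1,1,-1$ ends at $1/27$, as does an entry starting at $1/8$ and paid $0,0,0$. Likewise, the payments $-1,0,-1,1$ take $0$ to $1/81$, and four zero payments take $1/16$ to the same point. Lemma 1 uses a fixed finite set of digits to produce such exact collisions at arbitrarily small distances.

**Nearly Opposite Payoffs.** Multiply (6) and (7) by a small positive rational. Let the A-types also play matching pennies for stakes $\pm1$ at every stage, with no effect on the N-type. Then $\max|u^1|\ge1$, while $\max|u^1+u^2|$ is arbitrarily small.

In a Markov equilibrium from $z$, the pennies part of each utility is zero, because either agent can secure zero with a fair coin without affecting anything else. A profitable deviation in the original game, combined with a fair coin, would then be profitable in the enlarged game. Hence the marginal profile is an equilibrium of the original game from $z$. Proposition 1 therefore also holds for games arbitrarily close to zero-sum.

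**Uniform Grids.** Take $\alpha=0.05$, as in the experiments of [1], and a payoff of zero. The cell $[n\Delta,(n+1)\Delta)$ is mapped onto $[0.95\,n\Delta,\,0.95\,(n+1)\Delta)$. This image straddles a grid point for 18 of every 20 consecutive values of $n$, whatever the mesh $\Delta$. Refining a uniform grid thus does not make the next cell predictable, which is why Section IV uses many scales.

## VI. CONCLUSION

With two general-sum A-types and one N-type, every Markov profile can fail to be an equilibrium from almost every initial estimate near zero. This limits how far the existence result of [1] can be extended. Its quantization approach does extend to all finite games, provided that the quantizer is adapted to the update and a set of initial estimates of small probability is excluded.

We leave three questions open. The first is whether a stationary profile can always be an $\varepsilon$-equilibrium from *all* initial estimates at once. The second is whether non-existence can hold on an open set of payoff tables, since our construction uses exact relations among the payoffs. The third is how many cells Proposition 2 requires.

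## APPENDIX I: PROOF OF LEMMA 1

Write $\beta=1/\rho$.

*Step 1: Small translations.* We use a pigeonhole argument familiar from expansions in non-integer bases [15], [16]. We first find an integer $r\ge1$ and a finite set $J_0\subset[0,1-\rho]$ with $|J_0|>\beta^r$ such that, for each $n$, the $|J_0|^n$ sums $\sum_{k=0}^{n-1}d_k\beta^{rk}$ with $d_k\in J_0$ are distinct.

- Suppose that $\beta$ is rational and not an integer, with numerator $p$ in lowest terms. Take $r=1$ and $J_0=\frac{1-\rho}{p}\{0,\dots,p-1\}$. Then $p>\beta$. The sums are distinct because $p$ divides the lowest nonzero coefficient of any nonzero integer polynomial vanishing at $\beta$.
- Otherwise, take $r$ with $\beta^r\ge2$, and let $J_0$ consist of more than $\beta^r$ numbers that are linearly independent over the countable field $\mathbb Q(\beta)$. The sums are distinct because different finite sets of powers of $\beta^r$ have different sums.

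These sums lie in an interval of length $O(\beta^{rn})$, so their smallest gap tends to zero. Put $J=J_0-J_0$, a symmetric set containing zero. Then finite sums $\sum_{k\ge0}d_k\beta^k$ with $d_k\in J$ take arbitrarily small positive values.

Given $M\ge0$ and $\delta>0$, take such a value below $\delta\beta^{-M-1}$ and multiply it by the largest power of $\beta$ that keeps it below $\delta$. The result lies in $[\delta/\beta,\delta)$ and uses only positions above $M$. Repeating this beyond the last position used, and adding the results, we can enter any given open interval of length $\delta$ in $(0,\infty)$.

Consequently, there are integers $0=M_0<M_1<\cdots$ and digits $d_k\in J$ such that, for all $n\ge1$,
$$\delta_n:=\sum_{M_{n-1}<k\le M_n}d_k\beta^k\qquad\text{satisfies}\qquad3-\frac1n<2^n\delta_n<3-\frac1{n+1}.$$
With $\delta_0:=2$, this gives
$$\delta_{n-1}<2\delta_n<6\cdot2^{-n}.\tag{9}$$
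The *script* is the infinite word
$$[\,d_1\cdots d_{M_1}\,]\;[\,d_{M_1+1}\cdots d_{M_2}\,]\;\cdots$$
over the finite alphabet consisting of $J$ and two brackets. In the first case above, exhaustive search gives a computable script.

*Step 2: Generating the script.* We use Minsky's theorem [17, Ch. 14]. A finite control with two counters, which start at zero and can be incremented, decremented and tested for zero, can simulate any Turing machine step by step. The simulation keeps the machine's state in the finite control, through which symbols can be emitted and received.

To obtain a counter, update $\xi_3$ with digit $1-\rho$ and $\xi_4$ with digit $(1-\rho)(1+\rho)/2$. Under repetition, these registers approach $1$ and $(1+\rho)/2$, uniformly in the input. After a fixed number of repetitions,
$$0<\rho\xi_3<\xi_4<\xi_3.$$
From then on, increment by updating $\xi_3$ with digit zero, and decrement by updating $\xi_4$ with digit zero. We have $\xi_3>\xi_4$ when the counter is zero and $\xi_3<\xi_4$ when it is positive. Registers 5 and 6 give a second counter.

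An increment followed by a decrement is an *idle* operation of two lines, and any comparison can be attached to its second line. A comparison program can thus emit any computable script.

For a general script, we store it in one real constant, as in [18]. Encode it as $\omega_1,\omega_2,\ldots\in\{\pm1\}$. Choose an integer $r'$ with $\eta:=\rho^{r'}\le1/10$, and put $\Omega:=(1-\eta)\sum_{l\ge1}\omega_l\eta^{l-1}$. To *push* $y\in\{0,\pm1,\Omega\}$ onto a register, update it $r'$ times with digit $(1-\rho)y$. This maps $\xi$ to $\eta\xi+(1-\eta)y$.

Once the simulated machine knows $\omega_1,\dots,\omega_n$, where $n\ge0$, it pushes $\Omega$ onto register 7 a total of $n+1$ times. It then pushes $0,\omega_n,\dots,\omega_1$ onto register 8. Whatever their previous contents,
$$\big|\xi_7-\xi_8-(1-\eta)\eta^n\omega_{n+1}\big|\le4\eta^{n+1}<(1-\eta)\eta^n.$$
Comparing the two registers reveals $\omega_{n+1}$, so the machine can emit the script.

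In both cases, the generator uses only registers $3,\dots,8$, never meets a tie, and executes the same sequence of lines for every input.

*Step 3: The program.* Run the generator, and interrupt it after each emitted symbol as follows.

- After an opening bracket, idle, compare $\xi_1$ with $\xi_2$, and store $\varsigma=\operatorname{sign}(\xi_1-\xi_2)$ in the finite control.
- After a digit $d$, update $\xi_1$ with digit $-\varsigma d$ and $\xi_2$ with digit zero.
- After a closing bracket, idle, and erase $\varsigma$ on leaving the second idle line. This line is marked if and only if $\varsigma=-1$.

No other line is marked. The timing of all operations is independent of the input, and so are the digits applied to registers $2,\dots,8$.

Let $X_n$ be the value of $\beta^{M_n}(\xi_1-\xi_2)$ after the $n$th block, and let $\varsigma_n$ be the sign stored during that block. Then
$$X_n=X_{n-1}-\varsigma_n\delta_n,\qquad\varsigma_n=\operatorname{sign}X_{n-1}.$$
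Only countably many values of $X_0$ lead to a tie, so almost every input is regular.

We have $|X_0|\le\delta_0$. If $|X_{n-1}|\le\delta_{n-1}$, then (9) gives $|X_n|\le\max\{\delta_n,\delta_{n-1}-\delta_n\}=\delta_n$. Hence, for regular inputs and all $n\ge0$,
$$|X_n|\le\delta_n,\qquad X_n=\sum_{l>n}\varsigma_l\delta_l.\tag{10}$$

*Step 4: Twins.* Let $E$ be a Borel set of regular inputs with positive measure. Fix $\xi_2,\dots,\xi_8$ so that the corresponding set $F$ of values of $X_0$ has positive measure. Let $\iota(X_0)=(\varsigma_n)_{n\ge1}$ and $\Sigma=\iota(F)$. The set $\Sigma$ is Borel, because by (10) it consists of the sequences $\varsigma$ for which $X=\sum_l\varsigma_l\delta_l$ lies in $F$ and $\iota(X)=\varsigma$.

Let $\nu$ be the fair-coin measure on sign sequences. By (9) and (10), the values of $X_0$ with given first $n$ signs lie in an interval of length at most $6\cdot2^{-n}$. Thus the image of Lebesgue measure under $\iota$ is at most $6\nu$ on cylinders, and hence on all Borel sets. It follows that $\nu(\Sigma)>0$.

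Let $\Sigma^{(n)}$ be obtained from $\Sigma$ by reversing the $n$th sign. Approximating $\Sigma$ by sets that depend on finitely many coordinates shows that $\nu(\Sigma\cap\Sigma^{(n)})\to\nu(\Sigma)$. So, for every large $n$, two points of $F$ have sign sequences that differ exactly at position $n$.

By (10), these points have the same $X_n$. They also have the same registers $2,\dots,8$ throughout, so all their registers agree after block $n$. Their lines agree once the stored sign is erased. Their marks first differ at the last step of that block, so they are twins at that step. $\blacksquare$

## APPENDIX II: PROOF OF LEMMA 2

We use (2) throughout. At an on-path pair, let $\overline\chi$ be the probability that agent 1 does not quit.

*Step 1: Agent 2.* Its action does not affect the next state, so every action it uses maximizes the expectation of (6). The quantity $\sigma(q)(b_1)-\kappa\sigma(q)(b_2)$ has the sign of $q(b_1)-q(b_2)-\tau\ln\kappa$. Every report that it uses is therefore truthful. Moreover,

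- $g=\operatorname{sign}(\overline\chi-1/2)$ if $\overline\chi\ne1/2$;
- $f=1$ if $\overline\chi<1/3$, and $f=0$ if $\overline\chi>1/3$;
- $f'=1$ if $\overline\chi>2/3$, and $f'=0$ if $\overline\chi<2/3$.

*Step 2: The path of play.* Quitting always pays at least $-1$, and no payoff in (7) exceeds $C+2$. At all pairs, on path or not,
$$-\frac1{1-\gamma}\le v_k^1(z)\le\frac{C+2}{1-\gamma}.\tag{11}$$
By the choice of $P$, an action that surely pays $-P$ cannot maximize $Q_k^1$.

Induction on $k$ now shows that each on-path pair is of one of two kinds. Either it is $(k,x_k)$, and agent 1 uses only the prescribed move or $\mathsf{quit}$; or its state is dead, and agent 1 quits. At an on-path dead pair, $v^1$ equals $\gamma$ times an average of $v^1$ over on-path dead pairs. Since $v^1$ is bounded, it vanishes at all of them.

*Step 3: An upper bound.* Let $\overline W$ be the supremum of $W_k$ over the on-path pairs $(k,x_k)$, and consider such a pair.

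If $\overline\chi<1/2$, then $\mathsf{quit}$ is used and $f'=0$, so $W_k\le1+\theta_*\le5/4$. If $\overline\chi\ge1/2$, then the prescribed move is used and $f=0$. That move leads to the on-path pair $(k+1,x_{k+1})$ with probability $p_k\le1/5$, and to on-path dead pairs otherwise. So $W_k\le1+\max\{\overline W,0\}/5$. Together, these bounds give $\overline W\le5/4$.

*Step 4: Mixing.* If $\overline\chi\notin[1/3,2/3]$ at an on-path pair $(k,x_k)$, one of the two actions surely earns the bonus $C$. Then (11) gives
$$W_k\ge C-1-\frac\gamma{1-\gamma}>2,$$
contrary to Step 3. Hence $\overline\chi\in[1/3,2/3]$. Both actions are used, and by induction the whole orbit is on path. With bars denoting expectations under agent 2's mixed action,
$$W_k=c_k\overline g+w_k+C\overline f=c_k\overline g+\theta_k+C\overline{f'}.$$

If $w_k>\theta_k$, then $\overline{f'}>0$, which forces $\overline\chi=2/3$, $\overline g=1$ and $\overline f=0$. If $w_k<\theta_k$, then $\overline f>0$, which forces $\overline\chi=1/3$, $\overline g=-1$ and $\overline{f'}=0$. Therefore, whenever $e_k\ne0$,
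$$W_k=c_ke_k+\max\{w_k,\theta_k\}.$$
The maximum lies in $[0,1/4]$ by Step 3, so $c_ke_kW_k\ge3/4$.

If $e_{k+1}\ne0$, applying this at stage $k+1$ gives
$$c_{k+1}e_{k+1}w_k\ge\frac{3\gamma}{80}>\theta_*\ge\theta_k\ge0.$$
Thus $w_k-\theta_k$ has the sign $c_{k+1}e_{k+1}$. $\blacksquare$

## APPENDIX III: PROOF OF LEMMA 3

By Dirichlet's simultaneous approximation theorem, there are arbitrarily large $M$ such that each of the finitely many numbers $M\lambda^k\alpha y$, with $0\le k<K$ and $y\in Y$, is within $\lambda^{K+1}$ of an integer $l_{k,y}$. For $n=(n_0,\dots,n_K)$, define
$$G_{\zeta,y}(n)_k:=n_{k+1}+l_{k,y}\quad(k<K),\qquad G_{\zeta,y}(n)_K:=\big\lfloor\lambda^{K+1}n_0+M\lambda^K\alpha y+\zeta\big\rfloor.$$

Let $n=\varphi_\zeta(x)$ and $s_k:=M\lambda^{k+1}x+M\lambda^k\alpha y$. The $k$th entry of $\varphi_\zeta(\lambda x+\alpha y)$ is $\lfloor s_k+\zeta\rfloor$. The $k$th entry of $G_{\zeta,y}(n)$ is the floor of a number within $\lambda^{K+1}$ of $s_k+\zeta$. For $k<K$, this follows from the choice of $M$. For $k=K$, it follows from $|n_0-Mx|<1$.

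The two entries can therefore differ only if $s_k+\zeta$ is within $\lambda^{K+1}$ of an integer. Since $s_k$ does not depend on $\zeta$, this has probability at most $2\lambda^{K+1}$. Summing over $k$ proves the lemma. $\blacksquare$
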